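\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title[Large deviation bounds for super-critical networks]
{An Elementary Proof of Joint Large Deviation Bounds for Super-Critical
Networks with Conditionally Independent Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sakyi-Yeboah, Andam, Asiedu and Doku-Amponsah stated two joint large deviation
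principles (LDPs), in the $\tau$-topology, for the empirical power and
connectivity measures of a super-critical SINR network. We work with the law used
in their proofs: devices form a Poisson process of intensity $\la$ and are linked
conditionally independently, with probabilities of order $a_\la$. At speed $\la$
we prove the full LDP, with a good rate function, whenever the rescaled link
probabilities converge boundedly. The proof compares the network with one
histogram and quotes no large deviation theorem. At speed $\la^2a_\la$ the stated
principle is false: no rate function gives a full LDP. Under a regularity
condition we prove instead the lower bound for all open sets and the matching
local upper bound, with a corrected rate function. For the SINR link probability,
both of our conditions follow from the original hypothesis of convergence at
every pair of points.
\end{abstract}

\maketitle

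\noindent\textit{Keywords:} super-critical network, Poisson point process,
empirical measure, large deviations, relative entropy, $\tau$-topology.

\smallskip
\noindent\textit{AMS Subject Classification:} 60F10, 05C80, 60G55.

\section{Introduction and Background}

\subsection{Introduction}
A large communication network is usually described through a few averages, and
large deviation theory measures how unlikely it is that they take unusual values.
Two such averages are the empirical power measure, which records the devices, and
the empirical connectivity measure, which records the links.

For random graphs with finitely many colours, joint LDPs for the corresponding
measures are due to Doku-Amponsah and M\"orters \cite{DM} in the sparse case and
to Doku-Amponsah \cite{DA} in the sub- and super-critical cases. The main theorem
of Sakyi-Yeboah, Andam, Asiedu and Doku-Amponsah \cite[Theorem~2.1]{S} concerns
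super-critical signal-to-interference-plus-noise ratio (SINR) networks. It asserts
joint LDPs with good rate functions at the speeds $\la$ and $\la^2a_\la$. The
argument there applies the G\"artner--Ellis theorem twice, conditionally on the
devices, imports an LDP for the power measure, and combines the results by
Biggins' theorem on mixtures \cite{Bi}. The last step needs exponential tightness
and lower semicontinuity, which are stated there without proof.

We prove the first of these principles directly. Replace the devices by their
histogram on one well chosen finite partition. Apart from an event of negligible
probability, the histogram determines both empirical measures to the required
accuracy, and the probability of a histogram is a product of Poisson weights.
This gives the upper bound. One change of measure gives the lower bounds at both
speeds. We need no conditional LDP, mixture theorem, projective limit or
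exponential tightness, and neither Sanov's theorem nor the G\"artner--Ellis
theorem.

The second principle cannot be proved as stated, because it is false
(Proposition~\ref{nofull}). We prove its lower bound and a local upper bound, with
the rate function corrected. Our results are for conditionally independent links.
They require a boundedness condition (A), and at the second speed a regularity
condition (B). Both are automatic for the link probability of \cite{S}
(Proposition~\ref{sinr}).

The individual tools are known. Finite partitions were used for Sanov's theorem
in the $\tau$-topology by Groeneboom, Oosterhoff and Ruymgaart \cite{GOR} and by
Csisz\'ar \cite{Cs}. Writing a sum over pairs as an average of sums of independent
terms is Hoeffding's device \cite{Ho}. Changing the link probabilities to obtain
lower bounds is standard; see \cite{DM,DA}. Closest to our upper bound are the
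LDPs for $U$-empirical measures of Eichelsbacher and Schmock \cite{ES} and for
$U$-statistics of Liu and Wu \cite{LW}. The idea of approximating a measurable
kernel with the help of an exponential moment bound comes from that literature;
compare Lemma~\ref{points} with \cite[Lemmas~3.5 and~3.6]{LW}. We assume none of
these results.

Section~\ref{results} states the results, and Section~\ref{proof} contains the
whole proof of the main theorem. Section~\ref{props} proves the two propositions
that relate it to \cite{S}, and Section~\ref{concl} concludes.

\subsection{Background}
Fix a Borel set $D\subset\R^d$, a finite nonzero measure $\mu$ on $D$ with a
density, and $c>0$. A device is a location together with a power. Put
\[
\W=D\times(0,\infty),\qquad m(dx,d\eta)=\mu(dx)\,ce^{-c\eta}d\eta .
\]
For a symmetric measurable $Q_\la:\W^2\to[0,1]$ the network is built as follows.
\begin{itemize}
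\item The devices $X_1,\dots,X_N$ form a Poisson process with intensity $\la m$.
That is, $N$ is Poisson with mean $\la\|m\|$, where $\|\cdot\|$ is total mass, and
given $N$ the devices are independent with law $\bar m=m/\|m\|$.
\item Given the devices, the pairs $\{i,j\}$, $i\ne j$, belong to the link set $E$
independently, with probabilities $Q_\la(X_i,X_j)$.
\end{itemize}
In \cite{S} links are introduced through SINR thresholds, but the computations
use the law just described; see Sections~3.1 and~4 there. Theorem~\ref{main} is
about this law. It makes no claim about the graph whose links are determined from
the devices by the thresholds themselves.

Let $\la\to\infty$ along an arbitrary fixed sequence. As in \cite{S}, we assume
throughout that there are numbers $a_\la>0$ and a function $q:\W^2\to(0,\infty)$
with
\begin{equation}\label{hyp}
\la a_\la\to\infty,\qquad q_\la:=Q_\la/a_\la\to q\quad\text{at every point of }\W^2 .
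\end{equation}
Write $s_\la=\la^2a_\la$. The SINR link probability of \cite{S} is
\begin{equation}\label{kernel}
\begin{gathered}
Q_\la\big((x,\eta),(y,\eta')\big)=p_\la(\eta,|x-y|)\,p_\la(\eta',|x-y|),\\
p_\la(\eta,r)=\exp\Big(-\la\int_D
\frac{\theta_\la(\eta)r^\ell}{\theta_\la(\eta)r^\ell+|z|^\ell}\,\mu(dz)\Big),
\end{gathered}
\end{equation}
where $\ell>0$ and $\theta_\la=\tau^{(\la)}\gamma^{(\la)}$ is a positive
measurable function. We allow other $Q_\la$ as well.

The \emph{empirical power measure} and the \emph{empirical connectivity measure}
are
\[
U_1^\la=\frac1\la\sum_i\delta_{X_i},\qquad
U_2^\la=\frac1{s_\la}\sum_{\{i,j\}\in E}
\big(\delta_{(X_i,X_j)}+\delta_{(X_j,X_i)}\big),
\]
and $U^\la=(U_1^\la,U_2^\la)$. We also use
$V^\la=\la^{-2}\sum_{i\ne j}\delta_{(X_i,X_j)}$, which differs from
$U_1^\la\otimes U_1^\la$ by a measure of mass $N/\la^2$.

The spaces $\M(\W)$ and $\M(\W^2)$ of finite measures carry the $\tau$-topology.
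It is generated by the masses of measurable sets or, equivalently, by the
integrals $\ip g\nu$ of bounded measurable functions. The symmetric measures form
a closed subset of $\M(\W^2)$ containing $U_2^\la$. We therefore consider only
symmetric $\nu$, all rate functions being infinite elsewhere, and symmetric test
functions $g$ suffice. For non-measurable events, lower bounds refer to inner
probability and upper bounds to outer probability.

Partitions of $\W$ are finite and measurable. A \emph{rectangle} is a product of
two cells, and a \emph{step function} is a function on $\W^2$ that is constant on
the rectangles of some partition. Step functions are dense in $L^1$ of any finite
measure, and by truncation the approximants of a bounded function can keep its
bound. If $k$ is a step function, then $\ip k{\pi\otimes\pi}$ is a polynomial in
the masses of the cells, so it is continuous in $\pi$.

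\section{Main Results}\label{results}

For $a,u\ge0$ with $au\le1$, $t\in\R$ and $w\ge 0$, define
\[
\psi_a(u,t)=\begin{cases}a^{-1}\log\big(1+au(e^t-1)\big),&a>0,\\
u(e^t-1),&a=0,\end{cases}
\qquad h_a(w|u)=\sup_{t\in\R}\{tw-\psi_a(u,t)\}.
\]
Thus $h_0(w|u)=w\log(w/u)-w+u$. For $a>0$, the number $ah_a(w|u)$ is the relative
entropy of the Bernoulli$(aw)$ law with respect to the Bernoulli$(au)$ law, and
is infinite if $aw>1$. The relative entropy of finite measures is
\[
\HH(\pi\|\rho)=\int h_0\Big(\frac{d\pi}{d\rho}\Big|1\Big)d\rho
=\int\log\frac{d\pi}{d\rho}\,d\pi+\|\rho\|-\|\pi\|
\]
if $\pi\ll\rho$, and $\infty$ otherwise. Our rate functions are
\begin{align*}
I^1(\pi,\nu)&=\begin{cases}\HH(\pi\|m)&\text{if }\nu=q\,\pi\otimes\pi,\\
\infty&\text{otherwise,}\end{cases}\\
I^2(\pi,\nu)&=\begin{cases}\frac12\ip{h_a(w|q)}{\pi\otimes\pi}
&\text{if }\pi\ll m\text{ and }\nu=w\,\pi\otimes\pi\text{ for some }w,\\
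\infty&\text{otherwise,}\end{cases}
\end{align*}
where $a$ is the limit in the second of the following conditions.
\begin{itemize}
\item[(A)] There is $b<\infty$ with $q_\la\le b$ for all $\la$.
\item[(B)] $a_\la\to a\in[0,\infty)$, and for every $\eps>0$ there are a partition
and a union $S$ of its rectangles such that $m\otimes m(S)\le\eps$ and
$\limsup_\la(\sup_Rq_\la-\inf_Rq_\la)\le\eps$ for each remaining rectangle $R$.
\end{itemize}
For example, (B) holds if $a_\la$ converges, $q$ is continuous and $q_\la\to q$
uniformly on compact sets: cut a compact set of nearly full measure into small
cells.

\begin{theorem}\label{main}
Let the links be conditionally independent, and assume \eqref{hyp} and
{\rm(A)}.
\begin{itemize}
\item[(i)] $U^\la$ satisfies the LDP in the $\tau$-topology with speed $\la$ and
good rate function $I^1$. That is, $I^1$ has compact level sets and, for all open
$G$ and closed $F$,
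\[
\liminf_{\la\to\infty}\frac1\la\log\P\{U^\la\in G\}\ge-\inf_GI^1,\qquad
\limsup_{\la\to\infty}\frac1\la\log\P\{U^\la\in F\}\le-\inf_FI^1 .
\]
\item[(ii)] Assume also {\rm(B)}. Then, for all open $G$,
\begin{equation}\label{low2}
\liminf_{\la\to\infty}\frac1{s_\la}\log\P\{U^\la\in G\}\ge-\inf_GI^2 .
\end{equation}
Whenever $\alpha<I^2(\pi,\nu)$, there is an open set $G\ni(\pi,\nu)$ with
\begin{equation}\label{up2}
\P\{U^\la\in G\}\le e^{-\alpha s_\la}\quad\text{for all large }\la .
\end{equation}
In particular $I^2$ is lower semicontinuous and the upper bound holds on compact
sets, so $U^\la$ satisfies the weak LDP with speed $\la^2a_\la$ and rate function
$I^2$.
\end{itemize}
\end{theorem}

For the link probability of \cite{S}, conditions (A) and (B) add nothing to
\eqref{hyp}.

\begin{prop}\label{sinr}
If $Q_\la$ is given by \eqref{kernel} and satisfies \eqref{hyp}, then {\rm(A)} and
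{\rm(B)} hold, with $a>0$.
\end{prop}

So part (i) contains \cite[Theorem~2.1(i)]{S}, the relative entropy being that of
finite measures because $N$ is random. Part (ii) is weaker than the assertion of
\cite[Theorem~2.1(ii)]{S}, and it has to be.

\begin{prop}\label{nofull}
Let $\la a_\la\to\infty$. Whatever rule is used to draw the links, $U^\la$ does
not satisfy a full LDP in the $\tau$-topology with speed $\la^2a_\la$, for any
rate function.
\end{prop}

\begin{remark}
If $a=0$, $\pi\ll m$ and $\nu\neq0$, then
$I^2(\pi,\nu)=\frac12\HH(\nu\|q\,\pi\otimes\pi)$, as in \cite{S}. We depart from
the formula there in three ways: $I^2$ is infinite when $\pi\not\ll m$, it is not
declared infinite at $\nu=0$, and it uses the Bernoulli entropy when $a>0$. These
changes are forced, since \eqref{low2} and \eqref{up2} determine $I^2$. Neither
version has compact level sets, as both vanish at $(tm,t^2q\,m\otimes m)$ for all
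$t>0$.
\end{remark}

\section{Proof of Theorem \ref{main} by Histograms and Change of Measure}
\label{proof}

We drop the superscript $\la$ from $U,U_1,U_2$ and $V$.

\subsection{Three estimates}
The first estimate controls the links, the second controls the devices, and the
third gives both lower bounds.

\begin{lemma}\label{links}
For bounded symmetric $g$ and $\delta>0$,
\[
\P\big\{\ip g{U_2}-\ip{\psi_{a_\la}(q_\la,g)}V\ge\delta\big\}\le e^{-s_\la\delta/2}.
\]
\end{lemma}

\begin{proof}
Given the devices, $\exp(\frac{s_\la}2\ip g{U_2})$ has expectation
\[
\prod_{i<j}\big(1+Q_\la(e^g-1)\big)(X_i,X_j)
=\exp\Big(\frac{s_\la}2\ip{\psi_{a_\la}(q_\la,g)}V\Big).
\]
Apply Markov's inequality conditionally.
\end{proof}

\begin{lemma}\label{points}
For bounded symmetric $k\ge0$ and $C,t,\delta>0$,
\[
\P\big\{\ip kV>\delta,\ N\le C\la\big\}
\le e^{-\la t\delta}\,\ip{e^{2Ctk}}{\bar m\otimes\bar m}^{C\la/2}.
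\]
\end{lemma}

\begin{proof}
Condition on $N=n$, where $2\le n\le C\la$. Let $T_r$ be the sum of $k(X_i,X_j)$
over the pairs $i<j$ with $i+j\equiv r\pmod n$. These pairs are disjoint, so $T_r$
is a sum of at most $n/2$ independent terms. Also
$\la t\ip kV\le\frac1n\sum_{r=1}^n2CtT_r$. By convexity,
\[
\E\big[e^{\la t\ip kV}\,\big|\,N=n\big]
\le\frac1n\sum_{r=1}^n\E\big[e^{2CtT_r}\,\big|\,N=n\big]
\le\ip{e^{2Ctk}}{\bar m\otimes\bar m}^{C\la/2}.
\]
Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{tilt}
Let $\HH(\pi\|m)<\infty$. Let $w_\la:\W^2\to[0,1/a_\la]$ be symmetric, uniformly
bounded and pointwise convergent to $w$. If $G$ is open and contains
$(\pi,w\,\pi\otimes\pi)$, then
\[
-\log\P\{U\in G\}\le(1+o(1))\Big(\la\HH(\pi\|m)
+\frac{s_\la}2\ip{h_{a_\la}(w_\la|q_\la)}{\pi\otimes\pi}+\log2\Big).
\]
\end{lemma}

\begin{proof}
Shrinking $G$, we may assume that it is defined by finitely many test functions.
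Let $\tilde\P$ be the law of the network with intensity $\la\pi$ and link
probability $a_\la w_\la$. Under $\tilde\P$, the sum of a bounded function over
ordered $r$-tuples of distinct devices has as its mean the integral against
$(\la\pi)^{\otimes r}$. Hence, for bounded symmetric $k$, the variable $\ip kV$ has
mean $\ip k{\pi\otimes\pi}$ and variance
\[
\frac4\la\int\Big(\int k(x,y)\,\pi(dy)\Big)^2\pi(dx)
+\frac2{\la^2}\ip{k^2}{\pi\otimes\pi}.
\]
For symmetric $g$ with $|g|\le1$, given the devices, $\ip g{U_2}$ has mean
$\ip{gw_\la}V$ and variance at most $2\ip{w_\la}V/s_\la$. Finally, $U_1(B)$ has
mean $\pi(B)$ and variance $\pi(B)/\la$. Chebyshev's inequality and bounded
convergence give $\tilde\P\{U\in G\}\to1$.

By the chain rule, the relative entropy of $\tilde\P$ with respect to $\P$ is
\[
\la\HH(\pi\|m)+\frac{\la^2}2\ip{a_\la h_{a_\la}(w_\la|q_\la)}{\pi\otimes\pi},
\]
the two terms coming from the devices and the links. By Jensen's inequality on
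$\{U\in G\}$ and on its complement, this is at least
$-\tilde\P\{U\in G\}\log\P\{U\in G\}-\log2$.
\end{proof}

\subsection{Proof of Theorem \ref{main}(i)}
The lower bound is Lemma~\ref{tilt} with $w_\la=q_\la$, for which the middle term
vanishes.

\medskip\noindent\emph{Level sets.}
Put $K_\alpha=\{\pi:\HH(\pi\|m)\le\alpha\}$ and $\Phi(\pi)=(\pi,q\,\pi\otimes\pi)$,
so that $\{I^1\le\alpha\}=\Phi(K_\alpha)$. The densities $f$ of the members of
$K_\alpha$ form a convex subset of $L^1(m)$. It is closed by Fatou's lemma, and
uniformly integrable because $h_0(\cdot|1)$ is superlinear. By the Dunford--Pettis
theorem such a set is weakly compact, which means that $K_\alpha$ is
$\tau$-compact.

The products $f\otimes f$ are uniformly integrable too. So if uniformly bounded
step functions $k_n$ tend to $gq$ in $L^1(m\otimes m)$, the continuous functions
$\pi\mapsto\ip{k_n}{\pi\otimes\pi}$ tend to $\ip{gq}{\pi\otimes\pi}$ uniformly on
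$K_\alpha$. Thus $\Phi$ is continuous on $K_\alpha$, and $\Phi(K_\alpha)$ is
compact.

\medskip\noindent\emph{Upper bound.}
Let $F$ be closed and $0<\alpha<\inf_FI^1$; if the infimum is zero there is
nothing to prove. The compact set $\Phi(K_\alpha)$ misses $F$. Hence there are
$\delta>0$, finitely many sets $B$ and finitely many symmetric $g$ with $|g|\le1$
such that
\begin{equation}\label{sep}
\left.\begin{array}{l}
\pi\in K_\alpha,\quad\pi'(B)=\pi(B)\ \text{ for all these }B,\\[2pt]
|\ip g{\nu'}-\ip{gq}{\pi\otimes\pi}|\le3\delta\ \text{ for all these }g
\end{array}\right\}\ \Longrightarrow\ (\pi',\nu')\notin F .
\end{equation}
Indeed, give each point of $\Phi(K_\alpha)$ a basic neighbourhood missing $F$,
halve the radii, take a finite subcover, and collect its test sets and functions.

Set $C=\alpha+(e-1)\|m\|$ and $t=(\alpha+1)/\delta$. Given a partition, let $k_g$
be the step function obtained by averaging $gq$ over each rectangle with respect
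to $m\otimes m$, with value $0$ on null rectangles. Then $|k_g|\le b$, and
$\|gq-k_g\|_{L^1}\le2\|gq-k\|_{L^1}$ for every step function $k$ of that
partition. We can therefore fix a partition $\mathcal A$ such that each $B$ is a
union of cells and, for each $g$,
\begin{equation}\label{fine}
\ip{e^{2Ct|gq-k_g|}}{\bar m\otimes\bar m}^{C/2}<e .
\end{equation}
We claim that, outside an event of probability $O(e^{-\alpha\la})$, for each $g$,
\begin{equation}\label{good}
N\le C\la,\qquad \ip{|gq_\la-k_g|}V\le\delta,\qquad
|\ip g{U_2}-\ip{gq_\la}V|\le\delta .
\end{equation}
For the first inequality use $\E e^N=e^{(e-1)\la\|m\|}$. For the second use
Lemma~\ref{points}: by bounded convergence, \eqref{fine} holds for large $\la$
with $gq_\la$ in place of $gq$. For the third, fix $\sigma\in(0,1]$ with
$bC^2\sigma\le\delta/2$, and note that
\[
\psi_{a_\la}(q_\la,\pm\sigma g)\le q_\la(e^{\pm\sigma g}-1)
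\le\pm\sigma gq_\la+b\sigma^2 .
\]
On $\{N\le C\la\}$ we have $\|V\|\le C^2$. So Lemma~\ref{links}, applied to
$\pm\sigma g$ at level $\sigma\delta/2$, bounds the probability of failure there
by $2e^{-s_\la\sigma\delta/4}$. As $s_\la/\la\to\infty$, the claim follows.

Null cells almost surely contain no device, and we ignore them. Define the
\emph{histogram}
\[
\hat U=\sum_{A\in\mathcal A}U_1(A)\,\frac{m(\,\cdot\cap A)}{m(A)} .
\]
Then $\hat U(B)=U_1(B)$ for each $B$, and
\[
\ip{gq}{\hat U\otimes\hat U}=\ip{k_g}{U_1\otimes U_1}.
\]
On \eqref{good} the right side is within $bC/\la$ of $\ip{k_g}V$, and so within
$3\delta$ of $\ip g{U_2}$ for large $\la$. By \eqref{sep}, on this event $U\in F$
forces $\HH(\hat U\|m)>\alpha$.

The counts $\la U_1(A)$ are independent Poisson variables. Since $n!\ge(n/e)^n$,
a histogram $\pi$ with counts $n_A$ has probability at most
\[
\prod_{A}e^{-\la m(A)}\Big(\frac{e\la m(A)}{n_A}\Big)^{n_A}=e^{-\la\HH(\pi\|m)} .
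\]
At most $(C\la+1)^{|\mathcal A|}$ histograms have $N\le C\la$. Therefore
\[
\P\{U\in F\}\le\big((C\la+1)^{|\mathcal A|}+O(1)\big)e^{-\alpha\la}.
\]
Let $\la\to\infty$ and then $\alpha\uparrow\inf_FI^1$. \qed

\subsection{Proof of Theorem \ref{main}(ii)}
Write $\dot\psi_a(u,t)=\partial_t\psi_a(u,t)=ue^t/(1+au(e^t-1))$. Both $\psi$ and
$\dot\psi$ are continuous in $(a,u,t)$, and $\psi$ is convex in $t$. Since
$1+au(e^t-1)\ge\min(1,e^t)$,
\begin{equation}\label{psi}
|\psi_a(u,t)|\le ue^{|t|},\qquad 0\le\dot\psi_a(u,t)\le ue^{|t|},\qquad
|\partial_u\psi_a(u,t)|\le e^{|t|}.
\end{equation}
Let $w:\W^2\to[0,\infty)$ be symmetric and measurable. At each point of $\W^2$ let
$g_n$ be the least maximiser of $t\mapsto tw-\psi_a(q,t)$ on $[-n,n]$, and put
$w_n=\dot\psi_a(q,g_n)$. The function $g_n$ is symmetric, and it is measurable
because $\{g_n\le t\}=\{w\le\dot\psi_a(q,t)\}$ for $-n\le t<n$. The derivative
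$w-w_n$ at the maximiser can be positive only if $g_n=n$, and negative only if
$g_n=-n$. Also $h_a(w_n|q)=g_nw_n-\psi_a(q,g_n)\ge0$. Hence
\begin{equation}\label{dual}
h_a(w_n|q)+n|w-w_n|=g_nw-\psi_a(q,g_n)\ \uparrow\ h_a(w|q)\qquad(n\to\infty).
\end{equation}

\medskip\noindent\emph{Lower bound.}
Let $(\pi,w\,\pi\otimes\pi)\in G$ have finite rate. Restrict $\pi$ to
$\{d\pi/dm\le j\}$ for a large $j$, and then replace $w$ by $w_n$ for a large $n$.
Neither step increases $I^2$, and each moves the pair arbitrarily little in total
variation; for the second step this is \eqref{dual}. So we may assume that
$\HH(\pi\|m)<\infty$ and $w=\dot\psi_a(q,g)$ with $g$ bounded and symmetric.
Apply Lemma~\ref{tilt} with $w_\la=\dot\psi_{a_\la}(q_\la,g)$. By \eqref{psi},
\[
h_{a_\la}(w_\la|q_\la)=gw_\la-\psi_{a_\la}(q_\la,g)\longrightarrow h_a(w|q)
\]
boundedly. Since $\la=o(s_\la)$, we obtain \eqref{low2}.

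\medskip\noindent\emph{Upper bound.}
We may assume $0<\alpha<I^2(\pi,\nu)$. If $m(B)=0<\pi(B)$ for some $B$, the open
set $\{(\pi',\nu'):\pi'(B)>0\}$ has probability zero and we are done. So let
$\pi\ll m$. There is a bounded symmetric $g$ with
\begin{equation}\label{witness}
\ip g\nu-\ip{\psi_a(q,g)}{\pi\otimes\pi}>2\alpha .
\end{equation}
If $\nu\ll\pi\otimes\pi$, take $g=g_n$ with $n$ large, by \eqref{dual} and monotone
convergence. Otherwise take a large multiple of the indicator of a symmetric
$\pi\otimes\pi$-null set charged by $\nu$. By bounded approximation in
$L^1(\nu+\pi\otimes\pi)$ and symmetrisation, we may take $g$ to be a symmetric
step function.

Put $L=e^{\sup|g|}$. Take the partition and the set $S$ from (B), and refine the
partition so that $g$ is constant on its rectangles. Define a step function
$\varphi$ to be $bL$ on $S$ and $\inf_R\psi_a(q,g)+2L\eps$ on each other rectangle
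$R$. By \eqref{psi}, (B) and convergence at a point of $R$ where the infimum is
nearly attained, $\psi_{a_\la}(q_\la,g)\le\varphi$ everywhere for large $\la$.
Moreover,
\[
\ip{\varphi-\psi_a(q,g)}{\pi\otimes\pi}\le2L\eps\|\pi\|^2+2bL\,\pi\otimes\pi(S),
\]
which tends to $0$ with $\eps$ because $\pi\ll m$. By \eqref{witness}, for small
$\eps,\delta>0$ the open set
\[
G=\big\{(\pi',\nu'):\ \|\pi'\|<\|\pi\|+1,\ \
\ip g{\nu'}-\ip\varphi{\pi'\otimes\pi'}>2\alpha+\delta\big\}
\]
contains $(\pi,\nu)$. On $\{U\in G\}$ the measure $U_1\otimes U_1-V$ has mass at
most $(\|\pi\|+1)/\la$. For large $\la$ this event therefore implies
$\ip g{U_2}-\ip{\psi_{a_\la}(q_\la,g)}V\ge2\alpha$, and Lemma~\ref{links} gives
\eqref{up2}.

Finally, \eqref{low2} and \eqref{up2} show that $I^2\ge\alpha$ on $G$, which is
lower semicontinuity. The bound for compact sets follows from a finite subcover.
\qed

\section{Proof of Proposition \ref{sinr} and Proposition \ref{nofull}}\label{props}

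\begin{proof}[Proof of Proposition \ref{sinr}]
When two locations coincide, $Q_\la=1$. By \eqref{hyp}, $1/a_\la$ then has a limit
in $(0,\infty)$. Hence $a_\la\to a>0$, and $q_\la\le1/a_\la$ gives (A). It remains
to check the oscillation bound in (B), and we may do so for $Q_\la$ in place of
$q_\la$.

Write $p_\la=e^{-v}$. Differentiating \eqref{kernel} gives
$0\le r\,\partial_rv\le\ell v$, so $|\partial_rp_\la|\le\ell ve^{-v}/r\le\ell/r$.
Choose a bounded $D_0\subset D$ of nearly full measure, and $\rho>0$ such that
$\mu\otimes\mu\{|x-y|\le3\rho\}$ is small. Cut $D_0$ into finitely many cells of
diameter at most $\sigma\le\rho$. Discard the pairs of cells at distance less than
$\rho$, and all pairs involving $D\setminus D_0$. For each remaining pair of cells
fix one distance $r$ that it realises. On that pair, replacing $|x-y|$ by $r$
changes $Q_\la$ by at most $4\ell\sigma/\rho$.

The finitely many sequences $p_\la(\cdot,r)$ converge pointwise, since
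$p_\la(\eta,r)^2$ is the value of $a_\la q_\la$ at a fixed point of $\W^2$. By
Egorov's theorem they converge uniformly outside a set of powers of small
measure, which we also discard. Cut the other powers into finitely many sets on
which each limit varies by at most $\sigma$. In the product partition of $\W$ the
discarded rectangles have small total measure. On each of the others the
oscillation of $Q_\la$ has upper limit at most $8\ell\sigma/\rho+2\sigma$. Taking
$\sigma$ small proves (B).
\end{proof}

\begin{proof}[Proof of Proposition \ref{nofull}]
Suppose a full LDP holds with rate function $J$. As seen above, a pair with
$\pi\not\ll m$ has a neighbourhood of probability zero. The lower bound thus
forces $J(\pi,\nu)=\infty$ for such pairs.

Let $B_n=D\times(n,\infty)$. For fixed $n$ the Poisson weights give
$\log\P\{U_1^\la(B_n)\ge1\}\ge-O(\la)$. Since $\la=o(s_\la)$, we can choose
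$\la_n\uparrow\infty$ with
\begin{equation}\label{cheap}
\P\{U_1^{\la_n}(B_n)\ge1\}\ge e^{-s_{\la_n}/n}.
\end{equation}
Let $F_n$ be the closed set of pairs $(\pi,\nu)$ such that $\pi(B_n)\ge1$ and
$\la_n\pi(A)$ is an integer for every measurable $A$. Every $\pi$ has
$\pi(B_n)<1$ for some $n$, and this open condition excludes all $F_j$ with
$j\ge n$. So the family $(F_n)$ is locally finite, and $F=\bigcup_nF_n$ is closed.

A nonzero $\pi\ll m$ has no atoms and so takes arbitrarily small positive values.
Hence $\pi\not\ll m$ throughout $F$, and $\inf_FJ=\infty$. But \eqref{cheap} gives
$\limsup_\la s_\la^{-1}\log\P\{U^\la\in F\}=0$, which contradicts the upper bound.
\end{proof}

\begin{remark}
For general $Q_\la$, neither (A) nor the oscillation bound in (B) can simply be
omitted. Let $\mu$ be Lebesgue measure on $D=[0,1]$, and let $a_\la=\la^{-1/2}$
with $\la\ge4$.

For (A), choose $B_\la=D\times(t_\la,\infty)$ with $m(B_\la)^2=a_\la$. Let
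$Q_\la=1$ on $B_\la^2$ and $Q_\la=a_\la$ elsewhere. Then \eqref{hyp} holds with
$q=1$. However, $B_\la$ holds a clique of about $\la^{3/4}$ devices, so
$(\|U_1^\la\|,\|U_2^\la\|)\to(1,2)$ in probability, and (i) fails.

For (B), let $T\supset\mathbb Q$ be an open set of small Lebesgue measure, and let
$q_\la=q=2-\mathbf 1\{|x-y|\in T\}$. Take any partition, with non-null cells
$A_i$. The support $C_i$ of the location marginal of $m|_{A_i}$ has positive
Lebesgue measure, so $C_i+\mathbb Q$ has full measure. We can thus pick
$x_i\in C_i$ with rational differences. Moving the mass of each $A_i$ to its part
with location near $x_i$ gives $\pi'\ll m$ with the same cell masses as $m$ and
with $q=1$ almost everywhere for $\pi'\otimes\pi'$. Hence
$I^2(\pi',0)=\frac12<I^2(m,0)$, and $I^2$ is not lower semicontinuous.
\end{remark}

\section{Conclusion}\label{concl}

For conditionally independent links satisfying \eqref{hyp} and (A), the joint LDP
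at speed $\la$ follows from two exponential moment bounds, a count of histograms
and one change of measure. Under (B) as well, the bound for the links and the same
change of measure give the exact local rate at speed $\la^2a_\la$. At that speed
the devices can move to arbitrarily high powers at no cost, and this rules out a
full joint LDP.

\end{document}
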